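# Sharp Asymptotic Minimax ℓ_q Risk in ℓ_r Balls for Incoherent, Weakly Invertible Designs, with Explicit Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian linear regression with standardized columns, the Donoho–Johnstone risk of an orthogonal design is an asymptotic lower bound for the minimax ℓ_q risk in sparse ℓ_r balls under every design. We show that this bound is attained, with its constant, by designs that can be far from restricted isometries. Let $k$ be the effective sparsity, with $k\to\infty$ and $p/k\to\infty$, and let $0\le r\le1\le q\le2$. It suffices that the coherence $\mu$ and the smallest sparse eigenvalue $\phi$ of some order $d$ satisfy $k(\mu^2\log p+1/d)=o(\phi)$. Thus $\phi$ may vanish at a polynomial rate. The relation between $\phi$ and $k\mu^2$ is optimal up to logarithmic factors. Under it, the Lasso, the Dantzig selector and ℓ_0-penalized least squares can all miss even the minimax rate.

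As a consequence, we construct in deterministic polynomial time a ±1 design that is asymptotically optimal among all standardized designs once $n\ge k(\log p)^c$. For $2<q<\infty$, both sufficient conditions hold with $k^{2-2/q}$ in place of $k$. The estimator behind these results is not computationally efficient. For $n\ge k\exp\{c(\log\log p)^2\}$, a second explicit design allows a convex quadratic program to attain the sharp constant for the ℓ_2 loss, in probability. Both estimators use $k$ and the noise level.

**Keywords:** minimax risk, linear regression, coherence, sparse eigenvalue, optimal design, explicit construction, Lasso, Dantzig selector

## 1. Introduction

When a linear model has more variables than observations, its design cannot be orthogonal. Most error bounds in sparse regression express the cost of this through a design-dependent factor. This paper asks when the cost is asymptotically zero, and whether a design with no cost can be written down.

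Let $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and the columns of $X\in\mathbb R^{n\times p}$ have length $\sqrt n$. For an integer $k<p$, put

$$\lambda=\sigma\sqrt{(2/n)\log(p/k)},\qquad \Theta_r=\Big\{\beta:\sum_j|\beta_j/\lambda|^r\le k\Big\},\quad 0\le r\le1, \tag{1}$$

with $0^0=0$. Thus $\Theta_0$ is the set of $k$-sparse vectors, and the other $\Theta_r$ are ℓ_r balls. The minimax risk is $\mathscr R_q(\Theta;X)=\inf_{\widehat\beta}\sup_{\beta\in\Theta}E\|\widehat\beta-\beta\|_q^q$. All limits are taken as $k\to\infty$ and $p/k\to\infty$, with $r$ and $q\in[1,\infty)$ fixed.

For orthogonal designs, this risk is $(1+o(1))k\lambda^q$ (Donoho and Johnstone, 1994). Ye and Zhang (2010, Theorem 1) proved that no design does better. Their threshold level is $(1+o(1))\lambda$, so their result reads

$$\inf_X\mathscr R_q(\Theta_r;X)\ge(1+o(1))k\lambda^q \tag{2}$$

and, for $0<\epsilon<1$,

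$$\inf_X\inf_{\widehat\beta}\sup_{\beta\in\Theta_r}P\big\{\|\widehat\beta-\beta\|_q^q\ge(1-\epsilon)k\lambda^q\big\}\ge3^{-q}\epsilon+o(1). \tag{3}$$

They matched the order of these bounds, under conditions on cone invertibility factors, with the Lasso (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007). At level $t$, these estimators are

$$\arg\min_b\Big\{\frac{\|y-Xb\|^2}{2n}+t\|b\|_1\Big\},\qquad \arg\min_b\Big\{\|b\|_1:\frac{\|X'(y-Xb)\|_\infty}{n}\le t\Big\}. \tag{4}$$

The constant in (2) has since been attained for $q=2$ under isotropic Gaussian designs (Su and Candès, 2016; Guo et al., 2024). Such designs are nearly isometric on sparse vectors. Explicit restricted isometries are much harder to obtain: the recent construction of Kümmerle and Mixon (2026) needs $n\ge k^{3/2+o(1)}$.

We show that near isometry is not needed. For $q\le2$, equality holds in (2) if the pairwise correlations are somewhat smaller than $k^{-1/2}$ and the design is invertible in a weak sense that allows its sparse eigenvalues to vanish. These two requirements can be met by separate groups of rows. This yields explicit designs that attain (2) with $n$ linear in $k$ up to a power of $\log p$.

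Section 2 contains the general risk bound and examines its conditions. Section 3 gives the explicit designs, and Section 4 lists limitations. Proofs are in the appendix.

We write $\|u\|$ for the Euclidean norm, $u_1^*\ge u_2^*\ge\cdots$ for the ordered absolute entries of $u$, and $[p]=\{1,\dots,p\}$. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. Soft thresholding, $\eta_t(x)=\operatorname{sgn}(x)(|x|-t)_+$, acts coordinatewise. An object is *explicit* if a deterministic algorithm computes it in time polynomial in $n$ and $p$.

## 2. The Minimax Risk for Incoherent Designs

We state the risk bound, describe the estimator, examine the conditions, and then discuss related work.

### 2.1 An Upper Bound with the Sharp Constant

Let $X_0$ consist of $n_0$ rows of $X$, and let $\Sigma_0=X_0'X_0/n_0$. The main case is $X_0=X$; the freedom to set aside a few rows is used in Section 3. Our first condition is

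$$(\Sigma_0)_{jj}=1,\qquad |(\Sigma_0)_{ij}|\le\mu\quad(i\ne j). \tag{5}$$

The second is that, for some $0<\phi\le1$ and $0<K\le\infty$,

$$\|u\|\le\frac{\|Xu\|}{\sqrt{n\phi}}+\frac{\|u\|_1}{\sqrt K}\qquad\text{for all }u\in\mathbb R^p. \tag{6}$$

Define

$$\Delta=\frac{\mu^2\log p}{\phi}+\frac1K,\qquad k_q=k^{\max(1,\,2-2/q)},\qquad \Gamma(u)=\sum_j\min(|u_j|/\lambda,1).$$

The set $\Theta_*=\{\beta:\Gamma(\beta)\le k\}$ contains every $\Theta_r$ in (1).

**Theorem 1** *For $1\le q<\infty$ and $\epsilon>0$, there is a constant $C=C(q,\epsilon)$ with the following property. Suppose (5) and (6) hold, $k\ge C$, $p/k\ge C$, $n-n_0\le n/C$ and $k\Delta\le1/C$. Then*

$$\mathscr R_q(\Theta_*;X)^{1/q}\le k^{1/q}\lambda\big\{1+\epsilon+C\sqrt{k_q\Delta}\big\}. \tag{7}$$

Combining (7) with (2) determines the minimax risk.

**Corollary 2** *Let $0\le r\le1\le q<\infty$. If (5) and (6) hold with $n_0/n\to1$ and $k_q\Delta\to0$, then*

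$$\mathscr R_q(\Theta_r;X)=(1+o(1))k\lambda^q.$$

**Remark 3** Suppose $\|Xu\|^2/n\ge\phi\|u\|^2$ for all $d$-sparse $u$. Then (6) holds with $K=d\phi$, by the transfer argument of Oliveira (2016). Indeed, $u$ is the mean of a random signed coordinate vector of length $\|u\|_1$. The average $\bar U$ of $d$ independent copies is $d$-sparse, so

$$\phi\|u\|^2\le\phi E\|\bar U\|^2\le E\|X\bar U\|^2/n\le\|Xu\|^2/n+\|u\|_1^2/d.$$

The condition on $\Delta$ in Corollary 2 therefore follows from $k_q(\mu^2\log p+1/d)=o(\phi)$.

For example, let $X_0=X$, $q\le2$ and $\mu^2=O(n^{-1}\log p)$. It suffices that $k\log^2p=o(n)$ and that the smallest sparse eigenvalue of some order $d\gg k$ stay away from zero. Its value does not affect the risk to first order.

The usual bounds on the squared ℓ_2 error have order $k\lambda^2/\phi$ or $k\lambda^2/\phi^2$. In (7), the factor $\lambda^2/\phi$ multiplies $(k\mu)^2\log p$ instead of $k$.

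### 2.2 The Estimator

Here and in the appendix, rescale so that $\sigma^2=n$. With $A=X/\sqrt n$, we observe $Y=y/\sqrt n=A\beta+g$, where $g\sim N(0,I_n)$, and $\lambda^2=2\log(p/k)$. Fix $0<\delta<1/10$ and set

$$t=(1+3\delta)\lambda,\qquad G=\Sigma_0-I,\qquad \|u\|_{(k)}=\Big\{\frac1k\sum_{i\le k}(u_i^*)^q\Big\}^{1/q}.$$

This norm appears in display (38) of Ye and Zhang (2010).

*Step 1: Split the data.* Draw an independent $\tilde g\sim N(0,I_n)$. Then $Y_1=Y+\delta\tilde g$ and $Y_2=Y-\tilde g/\delta$ are independent. Let $A_0$ be $A$ with the rows outside $X_0$ set to zero, and put

$$Z=(n/n_0)A_0'Y_1=\beta+G\beta+z,\qquad z\sim N(0,\tau^2\Sigma_0),\quad \tau^2=(1+\delta^2)n/n_0.$$

Let $\tilde\beta\in\Theta_*$ minimize $\|A'(Y_1-Av)\|_\infty$ over $v\in\Theta_*$ to within 1.

*Step 2: Form a list.* Consider the Dantzig-type feasible set

$$\mathcal F=\{v\in\Theta_*:\|Z-\Sigma_0v\|_{(k)}\le2\lambda,\ \|v-\tilde\beta\|_1\le k^4\lambda\}.$$

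Choose a maximal subset $\{v_i\}$ with $\|G(v_i-v_j)\|_{(k)}>\delta^2\lambda$ for $i\ne j$. It is finite because $\mathcal F$ is bounded. The candidates are $b_i=\eta_t(Z-Gv_i)$.

*Step 3: Attach a convex set to each candidate.* The preimage $\eta_t^{-1}(b_i)$ is a product of points and intervals. With $\operatorname{dist}_q$ denoting ℓ_q distance, the sets

$$\mathcal C_i=\big\{u:\|u-v_i\|_1\le12k\lambda,\ \operatorname{dist}_q(u,\eta_t^{-1}(b_i))\le6\delta k^{1/q}\lambda\big\}$$

are therefore compact and convex. Discard the empty ones. If none remains, return $\tilde\beta$.

*Step 4: Select.* Let $d_{ij}$ be the Euclidean distance between $A\mathcal C_i$ and $A\mathcal C_j$. If $d_{ij}>0$, take the perpendicular bisector of a shortest segment between these sets. Say that $j$ *beats* $i$ if $Y_2$ lies in the closed half-space containing $A\mathcal C_j$. Let $T_i=\max\{d_{ij}:j\text{ beats }i\}$, with $\max\emptyset=0$. Return $\widehat\beta=b_{\hat\imath}$, where $\hat\imath$ minimizes $T_i$.

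If $G\beta$ were known, thresholding $Z-G\beta$ would attain the orthogonal risk. Incoherence makes the metric entropy of $G\beta$ much smaller than that of $\beta$, so the list is short. A poorly conditioned design then carries enough information to choose from it.

### 2.3 Sharpness and the Failure of Standard Estimators

**Theorem 4** *In both parts, the design has $n=n_0=p$ and satisfies (6) with $K=\infty$.*

*(i) Let $0<\phi\le1$ and $6\sqrt{\log(2k)}/k\le\mu\le k^{-1/2}$. There is a design satisfying (5) for which*

$$\mathscr R_q(\Theta_0;X)\ge c_q\,k\lambda^q\Big\{\frac{k\mu^2}{\phi\log(2k)\log(p/k)}\Big\}^{q/2},$$

*where $c_q>0$ depends only on $q$.*

*(ii) Let $1\le q\le2$, $\phi\to0$ and $k\phi/\log p\to\infty$. There are designs satisfying the conditions of Corollary 2 on which*

$$\sup_{\beta\in\Theta_0}E\|\widehat\beta-\beta\|_q^q\big/\mathscr R_q(\Theta_0;X)\to\infty$$

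*for both estimators in (4) and for any minimizer of $\|y-Xb\|^2/n+t^2\|b\|_0$, at every deterministic sequence of levels $t$.*

For $q\le2$, we require $k\mu^2/\phi\ll1/\log p$. Part (i) shows that the conclusion can fail once $k\mu^2/\phi\gg\log^2p$. Part (ii) shows that Corollary 2 cannot be obtained by sharpening the analysis of these three estimators.

### 2.4 Related Work

Raskutti et al. (2011) obtained minimax rates with constants that depend on restricted eigenvalues. Bellec (2018) and Pathak and Ma (2024) showed that poor conditioning can be costly for the Lasso. Theorem 4(ii) is an example of that kind.

Classical coherence bounds, such as those of Lounici (2008) and Ye and Zhang (2010, Remark 9), require $k\mu$ to be small. Candès and Plan (2009) allow much larger $k$, but take the support and signs at random. Corollary 2 is uniform over the parameter set and, for $q\le2$, permits $k$ of nearly the order $\mu^{-2}$.

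Several ideas in the proof are borrowed. The entropy bound is Maurey's empirical method (Pisier, 1981). Low entropy of an interaction term such as $G\beta$ underlies the mean-field approximations of Chatterjee and Dembo (2016) and Mukherjee and Sen (2022). Splitting by added noise is used by Nemirovski (2000). Step 4 is selection by testing, as in Birgé (2006).

## 3. Explicit Optimal Designs

We give one design with nearly the smallest possible sample size, and another that admits an efficient estimator.

### 3.1 Attaining the Lower Bound

**Theorem 5** *There are an absolute constant $c$ and explicit designs $X\in\{\pm1\}^{n\times p}$, depending only on $(n,p)$, with the following property. For $0\le r\le1\le q<\infty$ and $n\ge k_q(\log p)^c$,*

$$\mathscr R_q(\Theta_r;X)=(1+o(1))\inf_{\tilde X}\mathscr R_q(\Theta_r;\tilde X)=(1+o(1))k\lambda^q,$$

*where the infimum is over all $n\times p$ designs with columns of length $\sqrt n$.*

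Almost all rows of $X$ are chosen only for small coherence. A fraction of at most $1/\log p$ supplies (6), with $1/\phi$ a power of $\log p$. Standard oracle inequalities would carry that power into the risk. Theorem 1 moves it into the sample size.

**Remark 6** The power of $k$ cannot be lowered in a statement covering all $r\in[0,1]$. The risk on $\Theta_0$ is infinite if $n<k$. For $q>2$, a familiar rank argument applies (see Alon, 2009).

Let $p\ge18n$, and let $a$ be the largest value of $\|u\|_\infty/\|u\|_1$ on the null space of $X$. By duality, some $p\times p$ matrix $B$ of rank at most $n$ is entrywise within $a$ of $I$. If $a\le1/2$, then

$$p^2/4\le(\operatorname{tr}B)^2\le n\|B\|_F^2\le n(9p/4+p^2a^2).$$

In either case $a^2\ge1/(8n)$. Opposite null vectors cannot be distinguished, so $\mathscr R_q(\Theta_1;X)^{1/q}\ge k\lambda/\sqrt{8n}$. Even the rate in (2) thus requires $n$ to be at least of order $\min(k^{2-2/q},p)$.

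### 3.2 A Polynomial-Time Estimator for the ℓ_2 Loss

Given a matrix $V$ with $n$ rows, add a Dantzig-type term to the Lasso criterion:

$$\widehat\beta\in\arg\min_b\Big\{\frac{\|y-Xb\|^2}{2n}+\frac{\|V'(y-Xb)\|_\infty^2}{n}+t\|b\|_1\Big\},\qquad t=\{1+(\log p)^{-1/4}\}\lambda. \tag{8}$$

This is a convex quadratic program.

**Theorem 7** *There is an absolute constant $c$ with the following property. For $n\ge k\exp\{c(\log\log p)^2\}$, there are explicit $X\in\{\pm1\}^{n\times p}$ and $V$, depending only on $(n,p,k)$, such that (8) satisfies*

$$\sup_{\beta\in\Theta_r}P\big\{\|\widehat\beta-\beta\|^2>(1+\epsilon)k\lambda^2\big\}\to0$$

*for all $\epsilon>0$ and $0\le r\le1$.*

By (3), no standardized design and no estimator achieve this with $1-\epsilon$ in place of $1+\epsilon$.

### 3.3 Related Work

Bourgain et al. (2011) constructed restricted isometries of order slightly above $\sqrt n$, and Kümmerle and Mixon (2026) reached order $n^{2/3-o(1)}$. The closest statistical result is that of de Castro (2014). On explicit expander designs with $k^{1+\alpha}(\log p)^{O_\alpha(1)}$ rows, he bounded the ℓ_1 and prediction errors of (4) within constant factors of the usual rates. We know of no earlier explicit design that attains the constant in (2) with $n$ nearly linear in $k$.

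Our blocks hash the coordinates into buckets and apply an incoherent code within each bucket. This follows ideas of Gilbert et al. (2007), Indyk (2007) and Guruswami et al. (2010). The matrix $V$ is a contrast matrix in the sense of Juditsky and Nemirovski (2011).

## 4. Discussion

Both estimators use $k$ and $\sigma$, and we have not studied adaptation. Theorems 1 and 5 concern the minimax risk and make no claim about the running time of the estimator. Theorem 7 gives an efficient estimator, but only for the ℓ_2 loss and in probability. Its larger sample size comes from the extractor in (F3) below.

A gap of at most $\log^3p$ separates Corollary 2 from Theorem 4(i) when $q\le2$. For $q>2$, we do not claim that the dependence on $\phi$ is optimal. We also do not claim that the explicit designs are restricted isometries.

## Appendix A. Proofs

We begin with elementary inequalities, assuming throughout that $\lambda\ge1$. The function $\Gamma$ is subadditive, and $\Gamma(u)\le\|u\|_1/\lambda$. At most $\Gamma(u)$ entries of $u$ exceed $\lambda$ in absolute value, and the others have ℓ_1 norm at most $\lambda\Gamma(u)$. Hence

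$$\Gamma(u)\le2k\ \Longrightarrow\ \|u\|_1\le2k(\lambda+\|u\|_{(k)}). \tag{9}$$

For the same reason, $\|u\|_1\le\lambda\Gamma(u)+\Gamma(u)^{1/2}\|u\|$. If $\Gamma(u)\le26k$ and (6) holds with $K\ge104k$, it follows that

$$\|u\|_1\le52k\lambda+11\sqrt{k/\phi}\,\|Au\|,\qquad \|u\|\le\frac{3\|Au\|}{\sqrt\phi}+\frac{52k\lambda}{\sqrt K}. \tag{10}$$

For $t\ge\lambda$,

$$\|\eta_t(u)-u\|_q^q=\sum_j\min(|u_j|,t)^q\le t^q\Gamma(u). \tag{11}$$

Finally, suppose a random $x\in\mathbb R^p$ satisfies $P\{|x_j|>as\}\le2e^{-s^2/2}$ for all $j$ and $s>0$. Since $pe^{-\lambda^2/2}=k$,

$$E\|\eta_{a\lambda}(x)\|_q^q\le2pa^q\int_0^\infty e^{-(\lambda+s)^2/2}\,d(s^q)\le C_qka^q. \tag{12}$$

No independence is needed in (12).

**Lemma 8** *Let $\mathcal V$ lie in an ℓ_1 ball of radius $\rho$. If $\|G(v-v')\|_{(k)}>s$ for all distinct $v,v'\in\mathcal V$, then*

$$\log|\mathcal V|\le C_q(\mu\rho\lambda/s)^2\log p.$$

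**Proof.** Center the ball at zero. Since $\|Gu\|_{(k)}\le\mu\|u\|_1$, there is at most one point if $2\mu\rho\le s$. Assume $2\mu\rho>s$.

Each $v\in\mathcal V$ is the mean of a random vector whose values are zero or signed coordinate vectors of length $\rho$. Let $\bar U$ average $m$ independent copies. By Hoeffding's inequality, (12) applies to $x=G(\bar U-v)$ with $a=\mu\rho/\sqrt m$. Therefore, for some $B_q\ge1$,

$$E\|x\|_{(k)}\le a\lambda+k^{-1/q}E\|\eta_{a\lambda}(x)\|_q\le B_q\mu\rho\lambda/\sqrt m.$$

For $m=\lceil(2B_q\mu\rho\lambda/s)^2\rceil$, some realization has $\|G(\bar U-v)\|_{(k)}\le s/2$. Distinct points of $\mathcal V$ cannot share such a realization, so $|\mathcal V|\le(2p+1)^m$. The quantity inside the ceiling exceeds 1, and the claim follows. ∎

**Proof of Theorem 1.** We analyze the estimator of Section 2.2. Averaging it over $\tilde g$ removes the randomization without increasing the risk. To make its choices measurable, restrict $\tilde\beta$ and $\mathcal F$ to a fixed countable dense subset of $\Theta_*$, scanned in order. It suffices to bound the risk on that subset, since the risk is lower semicontinuous by Fatou's lemma.

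Constants $C_1,C_2,\dots$ depend only on $(q,\delta)$. We take $C$ in the theorem large enough for the steps below. In particular, $\tau\le1+\delta$, $K\ge104k$ and $\mu\le k^{-1/2}$.

*The pilot.* If $k\mu>\delta^2/20$, then $1/\phi\le1/(k\mu^2)\le400k/\delta^4$. Otherwise, the inequality $2\|Au\|^2\ge\|u\|^2-\mu\|u\|_1^2$ shows that (6) also holds with the pair $(\phi,K)=(1/2,1/\mu)$, where $1/\mu\ge104k$.

Let $h=\tilde\beta-\beta$ and $\zeta=\|A'(Y_1-A\beta)\|_\infty$. Then $\Gamma(h)\le2k$ and $\|Ah\|^2\le(2\zeta+1)\|h\|_1$. In both cases, (10) gives

$$\|\tilde\beta-\beta\|_1\le C_1k^2(\lambda+\zeta).$$

Also $P\{\zeta>s\}\le2k\exp(\lambda^2/2-s^2/4)$. For large $k$, we conclude that

$$P\{\|\tilde\beta-\beta\|_1>k^4\lambda\}\le e^{-k},\qquad E\|\tilde\beta-\beta\|_1^{2q}\le(k^4\lambda)^{2q}. \tag{13}$$

*The good event.* Let $J=\{j:|\beta_j|>\delta\lambda\}$, so that $|J|\le k/\delta$. Let $\Omega$ be the event, determined by $Y_1$, on which

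$$\|\tilde\beta-\beta\|_1\le k^4\lambda,\qquad \|\eta_{\tau\lambda}(z)\|_{(k)}\le\delta^2\lambda,\qquad \|z_J\|_{(k)}\le\delta^2\lambda.$$

By (12) and $|J|\le k/\delta$, the last two norms have expectations at most $C_2$. For large $p/k$, we have $\delta^2\lambda\ge C_2+1$.

If $w$ is a unit vector, the entries of $\Sigma_0^{1/2}w$ are bounded by 1, and any $k$ of them have sum of squares at most $1+k\mu$. With $\bar q=\max(q,2)$, this gives

$$\|\Sigma_0^{1/2}w\|_{(k)}\le(1/k+\mu)^{1/\bar q}\le(2/\sqrt k)^{1/\bar q}.$$

Both norms are thus Lipschitz functions of a standard Gaussian vector, with constant $\tau(2/\sqrt k)^{1/\bar q}$. Gaussian concentration and (13) yield

$$P(\Omega^c)\le3\exp(-k^{1/\bar q}/C_3). \tag{14}$$

*One convex set contains $\beta$.* For $v,v'\in\mathcal F$, we have $\|\Sigma_0(v-v')\|_{(k)}\le4\lambda$. Hence (9) gives

$$\|v-v'\|_1\le2k\{5\lambda+\|G(v-v')\|_{(k)}\}. \tag{15}$$

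Work on $\Omega$. Since $\|z\|_{(k)}\le(\tau+\delta^2)\lambda\le2\lambda$, we have $\beta\in\mathcal F$. By maximality, some index, which we label $0$, satisfies $\|G(\beta-v_0)\|_{(k)}\le\delta^2\lambda$. By (15), $\|\beta-v_0\|_1\le12k\lambda$.

Put $\xi=z+G(\beta-v_0)$, so that $b_0=\eta_t(\beta+\xi)$. On $J$,

$$\|\xi_J\|_q\le(k/\delta)^{1/q}\|\xi_J\|_{(k)}\le2\delta k^{1/q}\lambda.$$

Next let $J'=\{j\notin J:|\beta_j+\xi_j|>t\}$ and $x=|\eta_{\tau\lambda}(z)|+|G(\beta-v_0)|$. Then $|\xi_j|\le\tau\lambda+x_j$ and $\|x\|_{(k)}\le2\delta^2\lambda$. For $j\in J'$, we have $|\xi_j|>(1+2\delta)\lambda$, and so $x_j>\delta\lambda$. This implies $|J'|<k$ and $|\xi_j|\le2x_j/\delta$ on $J'$. Thus

$$\|\xi_{J'}\|_q\le4\delta k^{1/q}\lambda.$$

Outside $J\cup J'$, both $\eta_t(\beta)$ and $b_0$ vanish. Therefore $\eta_t(\beta+\xi_{J\cup J'})=b_0$, which proves $\beta\in\mathcal C_0$.

Since $\eta_t$ is a contraction in each coordinate, for every $i$,

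$$u\in\mathcal C_i\ \Longrightarrow\ \Gamma(u)\le13k,\quad \|\eta_t(u)-b_i\|_q\le6\delta k^{1/q}\lambda. \tag{16}$$

In particular, (11) and (16) give

$$\|b_0-\beta\|_q\le(1+9\delta)k^{1/q}\lambda. \tag{17}$$

*Nearby sets have nearby candidates.* Choose $u\in\mathcal C_0$ and $u'\in\mathcal C_j$ with $\|A(u-u')\|=d_{0j}$. By (16), we may apply (10) to $u-u'$. Its first inequality gives

$$\|v_j-v_0\|_1\le76k\lambda+11\sqrt{k/\phi}\,d_{0j}. \tag{18}$$

The vector $\eta_t(u)-\eta_t(u')$ has at most $26k$ nonzero entries and Euclidean norm at most $\|u-u'\|$. Hence (16) and the second inequality of (10) give

$$\|b_j-b_0\|_q\le12\delta k^{1/q}\lambda+C_4k^{(1/q-1/2)_+}\Big(\frac{d_{0j}}{\sqrt\phi}+\frac{k\lambda}{\sqrt K}\Big). \tag{19}$$

*The selection.* If $d_{0\hat\imath}>0$, one of the indices $0$ and $\hat\imath$ beats the other. Thus $d_{0\hat\imath}\le\max(T_0,T_{\hat\imath})=T_0$. Put $s_0=k\lambda\sqrt{\phi\Delta}$. We claim that on $\Omega$,

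$$E(T_0^q\mid Y_1)^{1/q}\le C_5s_0. \tag{20}$$

Suppose first that $k\mu\le\delta^2/20$. For $v,v'\in\mathcal F$, inequality (15) then gives $\|v-v'\|_1\le20k\lambda$, and hence $\|G(v-v')\|_{(k)}\le\delta^2\lambda$. The list has one element, and $T_0=0$.

Otherwise $s_0\ge k\mu>\delta^2/20$. By (18) and Lemma 8, for every $s>0$,

$$\log\#\{j:d_{0j}\le2s\}\le C_6\mu^2(\log p)(k^2\lambda^2+ks^2/\phi)\le C_6(s_0^2+k\Delta s^2).$$

Given $Y_1$, the vector $Y_2$ is Gaussian with mean $A\beta\in A\mathcal C_0$ and covariance at most $2\delta^{-2}I$. Its mean is at distance at least $d_{0j}/2$ from the bisector. So $j$ beats $0$ with conditional probability at most $\exp(-\delta^2d_{0j}^2/16)$.

Take $C$ so large that $C_6k\Delta\le\delta^2/64$. For $s\ge C_7s_0$, a union bound gives

$$P\{s<T_0\le2s\mid Y_1\}\le\exp(-\delta^2s^2/32).$$

Summing over $s=2^iC_7s_0$, $i\ge0$, yields $E(T_0^q\mid Y_1)\le(C_7s_0)^q+C_8$. This proves (20), because $s_0>\delta^2/20$.

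*Conclusion.* Note that $k^{1+(1/q-1/2)_+}=k^{1/q}\sqrt{k_q}$. By (17), (19) and (20),

$$\big(E\|\widehat\beta-\beta\|_q^q1_\Omega\big)^{1/q}\le k^{1/q}\lambda\{1+21\delta+C_9\sqrt{k_q\Delta}\}.$$

On the whole sample space, (11), (16) and the definitions of $\mathcal C_i$ and $\mathcal F$ give $\|\widehat\beta-\tilde\beta\|_q\le2k^4\lambda$ for large $k$. By (13), (14) and the Cauchy–Schwarz inequality,

$$\big(E\|\widehat\beta-\beta\|_q^q1_{\Omega^c}\big)^{1/q}\le3k^4\lambda P(\Omega^c)^{1/(2q)}\le\delta\lambda$$

for large $k$. Choosing $22\delta\le\epsilon$ proves (7). ∎

**Proof of Theorem 4.** Let $S\subset[p]$ have size $s\le k$. Let $\Pi$ be an orthogonal projection on $\mathbb R^S$ with constant diagonal $m/s\le1/2$. Define

$$\Sigma_S=\frac{I-(1-\phi)\Pi}{1-(1-\phi)m/s},\qquad \Sigma=\operatorname{diag}(\Sigma_S,I),\qquad A=\Sigma^{1/2}.$$

Then $\Sigma$ has unit diagonal, eigenvalues at least $\phi$, and coherence at most $2\max_{i\ne j}|\Pi_{ij}|$.

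(i) Let $s$ be the largest power of two not exceeding $k$, and put $m=\lfloor\mu^2s^2/\{8\log(2s)\}\rfloor$. The assumptions give $1\le m\le s/2$. Sample $m$ of the $s$ Walsh characters without replacement, and let $\Pi$ project onto their span.

Each off-diagonal entry of $s\Pi$ is one of $s-1$ sums of $m$ signs drawn from a balanced population. Hoeffding's inequality, which is valid without replacement, and a union bound give a choice with

$$|\Pi_{ij}|\le\sqrt{2m\log(2s)}/s\le\mu/2\qquad(i\ne j).$$

Moreover,

$$(\Sigma_S^{-1})_{jj}\ge\frac{m}{2s\phi}\ge\frac{k\mu^2}{64\phi\log(2k)}.$$

Under the prior $N(0,a^2I)$ on $\mathbb R^S$, the posterior of $\beta_j$ is normal, with variance tending to $(\Sigma_S^{-1})_{jj}$ as $a\to\infty$. The limiting Bayes risk is $E|N(0,1)|^q\sum_{j\in S}(\Sigma_S^{-1})_{jj}^{q/2}$, which proves (i).

(ii) Take $s=k$ and $\Pi=\mathbf 1\mathbf 1'/k$. Then (5) holds with $\mu=2/k$, and $k\Delta\to0$. Corollary 2 therefore applies. All three optimization problems separate over $S$ and the individual coordinates outside $S$.

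If $t<\lambda/2$, each estimator has risk at $\beta=0$ of at least

$$(p-k)P\{|N(0,1)|>\lambda/2+1\}=k(p/k)^{3/4+o(1)}\gg k\lambda^q.$$

If $t\ge\lambda/2$, let $\beta$ equal $\theta=\lambda/(8\sqrt\phi)$ on $S$ and zero elsewhere. For large $p/k$,

$$E\|Y_S\|^2\le k+2k\phi\theta^2\le k\lambda^2/16.$$

Comparison with zero gives $t\|\widehat\beta_S\|_1\le\|Y_S\|^2/2$ for the Lasso. The same bound holds for the Dantzig selector, because the Lasso is feasible for it. Hence $E\|\widehat\beta_S\|_1\le k\theta/2$ for both.

For the third estimator, $t^2\|\widehat\beta_S\|_0\le\|Y_S\|^2$, so $E\|\widehat\beta_S\|_0\le k/4$. In every case $E\|(\widehat\beta-\beta)_S\|_1\ge k\theta/2$. By Jensen's inequality, the risk is at least $k(\theta/2)^q\gg k\lambda^q$. ∎

The explicit constructions use three known facts. From now on $C$ denotes an absolute constant and $p$ is large.

**(F1)** For every $m$, there are explicit $c_1,\dots,c_p\in\{\pm1\}^m$ with $|c_i'c_j|/m\le3\sqrt{(\log p)/m}$ for $i\ne j$. This is the method of conditional expectations applied to $\sum_{i<j}2\cosh(\theta c_i'c_j)$, whose mean for random signs is at most $p^2e^{m\theta^2/2}$. One takes $\theta$ close to $2\sqrt{(\log p)/m}$.

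**(F2)** (Dispersers; Ta-Shma et al., 2007.) For powers of two $a\le P$, one can compute in time polynomial in $P$ maps $f_1,\dots,f_D:[P]\to[M]$ with the following properties. The number $M$ is a power of two, $D\le(\log P)^C$, and $M\ge aD/(C\log^3P)$. Every set $T$ of size $a$ has $|\bigcup_sf_s(T)|\ge M/2$.

**(F3)** (Extractors; Guruswami et al., 2009, Theorem 4.21.) For powers of two $M\le P$ and $1/P\le\epsilon\le1/2$, one can compute in time polynomial in $P$ and $D$ maps $f_1,\dots,f_D:[P]\to[M]$, where $\log D\le C\log^2(\epsilon^{-1}\log P)$, with the following property. If $|T|=M$ and $(j,s)$ is uniform on $T\times[D]$, then $f_s(j)$ is within $\epsilon$ of uniform in total variation.

The cited extractor loses $2\log_2(1/\epsilon)+O(1)$ bits. To obtain (F3), append that many fresh seed bits to its output and truncate to $\log_2M$ bits.

For $f:[p]\to[M]$ and $0<\nu\le1$, let $B(f,\nu)$ be the sign matrix with columns $H_{f(j)}\otimes c_j$. Here $H_1,\dots,H_M$ are the columns of a Hadamard matrix, and the $c_j$ come from (F1) with $m=\lceil9\nu^{-2}\log p\rceil$. This block has at most $10M\nu^{-2}\log p$ rows. Its normalized Gram matrix has unit diagonal. An off-diagonal entry vanishes if $f(i)\ne f(j)$, and is otherwise at most $\nu$ in absolute value. We call the level sets of $f$ *buckets*.

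**Lemma 9** *There is an absolute constant $c_0$ such that the following holds for $L=(\log p)^{c_0}$ and $n\ge L^2$. One can explicitly construct at most $n/\log p$ sign rows, and a matrix $W$ with at most $pL$ columns of length at most $L$, with this property: every $X\in\{\pm1\}^{n\times p}$ that begins with these rows satisfies*

$$u_i^*\le\min\Big\{\|W'Au\|_\infty,\frac{L\|Au\|}{\sqrt i}\Big\}+\frac{L\|u\|_1}{\sqrt{in}}\qquad(u\in\mathbb R^p,\ i\in[p]). \tag{21}$$

**Proof.** In (F2), necessarily $M\le2aD$, and some $s$ has $|f_s(T)|\ge M/(2D)$. Hence, for a fixed power $L_0$ of $\log p$ and each power of two $a\le p$, we have at most $L_0$ maps, each with at most $aL_0$ buckets. Every set of size $a$ meets at least $a/L_0$ buckets of one of these maps.

Put

$$n_1=\frac{n}{2L_0\log^2p},\qquad K_1=\frac{n_1}{40L_0^3\log p},\qquad \nu_a=\frac{\sqrt{a/K_1}}{2L_0}.$$

For each power of two $a\le\min(K_1,p)$ and each associated map $f$, the block $B(f,\nu_a)$ has at most $n_1$ rows. Repeat it so that it occupies a set $I$ of between $n_1/2$ and $n_1$ rows. There are at most $2L_0\log p$ blocks, so at most $n/\log p$ rows are used.

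For each block and each $j$, let $w_j$ equal $\sqrt n/|I|$ times column $j$ of $X$ on $I$, and zero elsewhere. These vectors form $W$. They satisfy $\|w_j\|^2\le4L_0\log^2p$ and

$$|u_j|\le|w_j'Au|+\nu_a\sum_{l:f(l)=f(j)}|u_l|. \tag{22}$$

Let $i\le K_1$, and let $a$ be the power of two in $(i/2,i]$. For one of the maps, the $a$ largest coordinates of $u$ include $d\ge a/L_0$ coordinates in distinct buckets. Averaging (22) over them gives

$$u_i^*\le\frac1d\sum_j|w_j'Au|+\frac{\nu_a\|u\|_1}{d}\le\frac1d\sum_j|w_j'Au|+\frac{\|u\|_1}{\sqrt{iK_1}}.$$

The average on the right is at most $\|W'Au\|_\infty$. These $d$ vectors $w_j$ are orthogonal, so it is also at most $\max_j\|w_j\|\,\|Au\|/\sqrt d$.

For $i>K_1$, use $u_i^*\le\|u\|_1/i\le\|u\|_1/\sqrt{iK_1}$. Since $K_1=n/(80L_0^4\log^3p)$, a large enough $c_0$ gives (21). ∎

**Proof of Theorem 5.** Start with the rows of Lemma 9. Fill the remaining $n_0\ge n(1-1/\log p)$ rows with the matrix from (F1), and call it $X_0$. Then (5) holds with $\mu^2=9(\log p)/n_0$.

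Taking the Euclidean norm over $i$ in (21) gives (6) with $1/\phi=L^2(1+\log p)$ and $K=n\phi$. Thus $\Delta\le CL^2(\log p)^3/n$. For $c=2c_0+4$, we obtain $k_q\Delta\to0$. Corollary 2 and (2) complete the proof. ∎

**Proof of Theorem 7.** *Construction.* Let $L$ and $W$ be as in Lemma 9, and let $M$ be the power of two in $[k\log p,2k\log p)$. Put

$$i_0=\Big\lfloor\frac{k}{L^2\log p}\Big\rfloor,\qquad \gamma=\frac{i_0+1}{M}\ge\frac1{2L^2\log^2p},\qquad V=2\sqrt{i_0}\,W.$$

The bound for a maximum of Gaussian variables gives $E\|V'g\|_\infty^2\le Ck$.

Apply (F3) with error $\gamma^2/2$ and $P$ the power of two in $[p^2,2p^2)$. Restrict the maps to $[p]$, and stack the $D$ blocks $B(f_s,\nu)$ with $\nu=\gamma/(6D)$. The stack has at most $k\exp\{C(\log\log p)^2\}$ rows, which is at most $n/\log p$ for large $c$.

Let $X$ consist of the rows of Lemma 9, as many copies of the stack as fit, and rows of ones. The copies occupy at least $n(1-2/\log p)$ rows.

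*A lower bound for the criterion.* We show that for all $u$,

$$\|u\|^2\le(1+o(1))\|Au\|^2+\tfrac12\|V'Au\|_\infty^2+4\|u\|_1^2/M. \tag{23}$$

By (21), and for large $c$,

$$\sum_{i\le i_0}(u_i^*)^2\le2i_0\|W'Au\|_\infty^2+\frac{2L^2(1+\log p)}n\|u\|_1^2\le\tfrac12\|V'Au\|_\infty^2+\frac{\|u\|_1^2}M.$$

Also $\sum_{i>M}(u_i^*)^2\le\|u\|_1^2/M$. Let $v$ retain the remaining coordinates of $u$, so that $\|v\|_\infty\le\|u\|_1/(\gamma M)$.

Choose $T\subset[P]$ of size $M$ containing the support of $v$. Call a value in $[M]$ *heavy* if it equals $f_s(j)$ for more than $2D$ pairs $(j,s)\in T\times[D]$. A heavy value has more than twice its uniform probability. By (F3), at most $\gamma^2MD$ pairs take heavy values.

Let $v^s$ be $v$ with the entries $j$ for which $f_s(j)$ is heavy set to zero. Let $\Sigma^s$ be the normalized Gram matrix of block $s$. Each bucket contains at most $2D$ nonzero entries of $v^s$, so $\|(\Sigma^s-I)v^s\|_\infty\le2D\nu\|v\|_\infty$. Since $\Sigma^s$ is positive semidefinite and $u'v^s=\|v^s\|^2$,

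$$u'\Sigma^su\ge2u'\Sigma^sv^s-(v^s)'\Sigma^sv^s\ge\|v^s\|^2-6D\nu\|v\|_\infty\|u\|_1.$$

Averaging over $s$ gives

$$\frac{\|Au\|^2}{1-2/\log p}\ge\|v\|^2-\gamma^2M\|v\|_\infty^2-\gamma\|v\|_\infty\|u\|_1\ge\|v\|^2-\frac{2\|u\|_1^2}M.$$

Adding the three ranges of coordinates proves (23).

*The error.* Let $h=\widehat\beta-\beta$, $z=A'g$, $\delta=(\log p)^{-1/4}$ and $Q=\|Ah\|^2+\frac12\|V'Ah\|_\infty^2$. By convexity, the criterion (8) at $\beta$ exceeds its minimum by at least $\|Ah\|^2/2$. Also $\|V'(g-Ah)\|_\infty^2\ge\frac12\|V'Ah\|_\infty^2-\|V'g\|_\infty^2$. Therefore

$$Q\le z'h+t(\|\beta\|_1-\|\beta+h\|_1)+2\|V'g\|_\infty^2. \tag{24}$$

Write $|h_j|=m_j+e_j$, where $m_j=\min(|h_j|,|\beta_j|)$. Then $\|\beta\|_1-\|\beta+h\|_1\le\|m\|_1-\|e\|_1$. With $J=\{j:|\beta_j|>\lambda\}$,

$$z'h\le\lambda\|e\|_1+\sum_{j\notin J}|z_j\beta_j|+\big(\|z_J\|+\|\eta_\lambda(z)\|\big)\|h\|.$$

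The sum has mean at most $k\lambda$. The coefficient of $\|h\|$ has mean $O(\sqrt k)$, by (12) and $|J|\le k$. These bounds are uniform over $\Theta_r$, and so are all stochastic orders below.

Put $x=\max\{1,\|h\|/(\sqrt k\lambda)\}$. By Hölder's inequality,

$$\frac{\|m\|_1}\lambda\le\Big\{\sum_j(m_j/\lambda)^r\Big\}^{\frac1{2-r}}\Big\{\sum_j(m_j/\lambda)^2\Big\}^{\frac{1-r}{2-r}}\le kx^{\frac{2-2r}{2-r}}\le kx.$$

Since $t=(1+\delta)\lambda$ and $\lambda\to\infty$, inequality (24) becomes

$$Q+\delta\lambda\|e\|_1\le(1+o_P(1))k\lambda^2x.$$

In particular, $\|h\|_1=O_P(1)\,k\lambda x/\delta$. As $\delta^2\log p\to\infty$, it follows that $\|h\|_1^2/M=o_P(1)\,k\lambda^2x^2$. By (23),

$$\frac{\|h\|^2}{k\lambda^2}\le(1+o_P(1))x+o_P(1)x^2.$$

The left side equals $x^2$ whenever $x>1$. Hence $x\le1+o_P(1)$. ∎

## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

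P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42:273–325, 2006.

J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, and D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Mathematical Journal*, 159:145–185, 2011.

E. Candès and Y. Plan. Near-ideal model selection by ℓ_1 minimization. *Annals of Statistics*, 37:2145–2177, 2009.

E. Candès and T. Tao. The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics*, 35:2313–2351, 2007.

S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299:396–450, 2016.

Y. de Castro. Optimal designs for Lasso and Dantzig selector using expander codes. *IEEE Transactions on Information Theory*, 60:7293–7299, 2014.

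D. L. Donoho and I. M. Johnstone. Minimax risk over ℓ_p-balls for ℓ_q-error. *Probability Theory and Related Fields*, 99:277–303, 1994.

A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. In *Proceedings of STOC*, 2007.

Y. Guo, S. Ghosh, H. Weng, and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.

V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of ℓ_1^N via expander codes. *Combinatorica*, 30:47–68, 2010.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

P. Indyk. Uncertainty principles, extractors, and explicit embeddings of ℓ_2 into ℓ_1. In *Proceedings of STOC*, 2007.

A. Juditsky and A. Nemirovski. Accuracy guarantees for ℓ_1-recovery. *IEEE Transactions on Information Theory*, 57:7818–7839, 2011.

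C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2:90–102, 2008.

S. Mukherjee and S. Sen. Variational inference in high-dimensional linear regression. *Journal of Machine Learning Research*, 23, 2022.

A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Mathematics*, volume 1738. Springer, 2000.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

R. Pathak and C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique, 1981.

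G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over ℓ_q-balls. *IEEE Transactions on Information Theory*, 57:6976–6994, 2011.

W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 44:1038–1068, 2016.

A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27:213–240, 2007.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288, 1996.

F. Ye and C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the ℓ_q loss in ℓ_r balls. *Journal of Machine Learning Research*, 11:3519–3540, 2010.
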